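# A Short Convergence Proof for Coreset-Based Loss Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the two convergence theorems of Reddi, Póczos and Smola for regularized loss minimization with coresets. Their general theorem follows from a single chain of two inequalities, obtained by moving the true minimizer and the coreset minimizer toward each other. The proof needs no subgradients, normal cones or auxiliary lemmas. It also reduces the analysis of their coreset algorithm to one Lipschitz estimate. We obtain their stated bound whenever the linear part of the coreset underestimates the loss, as it does in their constructions for logistic regression and support vector machines. Without that condition the stated bound is false, and we prove the optimal replacement.

## 1 INTRODUCTION

Many supervised learning methods fit a model by minimizing a regularized average loss. Given examples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$, a parameter $\lambda>0$, and a real-valued loss $\ell$ that is convex in $w$, the problem is

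$$\min_w f(w)\equiv\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell(x_i,y_i,w).\tag{1}$$

When the examples are spread over several machines, each evaluation of $f$ requires communication. Reddi, Póczos and Smola [6] therefore minimize, in each round, a substitute $g$ built from a small summary of the data, called a *coreset*. Their Theorem 1 bounds the distance between the minimizers of $f$ and $g$. Their Theorem 2 applies this bound to a specific coreset.

Our proof rests on one observation: *if the two minimizers were far apart, moving each slightly toward the other would decrease the sum of the two objectives.* The contributions are the following.

- We prove Theorem 1 of [6], in full generality and with its exact constant, directly from the definition of strong convexity.
- Under the hypotheses of their Theorem 2, we prove a bound with optimal constants. We also prove the bound printed in [6] for both of the linearization routines given there. The argument in [6] yields only $\sqrt2$ times that bound.
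- We show that the printed bound fails for some other routines that their hypotheses allow, so a correction is unavoidable.

Section 2 discusses earlier arguments. Section 3 proves the general theorem, and Section 4 treats the coreset algorithm. Section 5 gives the counterexample and shows that the constants are tight.

## 2 RELATED WORK

The ingredients of our proof are classical. We describe where they come from and which steps our arrangement saves.

**Coresets:** The proof of Theorem 1 in [6] combines two subgradient inequalities with a separate optimality lemma, which uses the subdifferential sum rule and normal cones. The proof of Theorem 2 then shifts the coreset objective by a tuned constant and bounds it from below and from above in two calculations. We keep their algorithm, their Lipschitz estimate for a cover, and their linearization routines. Raj et al. [5] and Huang et al. [3] later studied local coresets built by sampling. We know of no later proof of the two theorems considered here.

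**Surrogate methods:** The shortest earlier route to Theorem 1 that we know starts from the quadratic growth lemma: a strongly convex function grows quadratically away from its minimizer on a convex set. One proves this lemma, applies it to $f$, applies it to $g$, and adds the results. Mairal [4, Lemma 2.1 and Proposition 2.3] argues this way for first-order surrogates. Adding two growth inequalities is also standard in perturbation analysis [2, Proposition 2.2], and inequality (3) below should be regarded as folklore.

**Stability arguments:** The idea of moving two minimizers toward each other appears in Bousquet and Elisseeff [1, Lemma 20]. Dividing the strong convexity inequality by the step length and letting the step vanish is the textbook proof of quadratic growth [7, Lemma 13.5]. We combine these two ideas and perform that step once, on the sum of the objectives. The whole theorem then takes about as much work as the growth lemma alone. The saving over the growth lemma route is modest, and the saving over [6] is substantial.

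## 3 THE GENERAL FRAMEWORK

We first fix notation. Let $w_*$ be the minimizer of (1). A function $h$ is *strongly convex with modulus* $\mu$ if $h-\frac\mu2\|\cdot\|^2$ is convex. Expanding the squares, this says that for all $a,b$ and $s\in[0,1]$,

$$h\big((1-s)a+sb\big)\le(1-s)h(a)+s\,h(b)-\frac\mu2\,s(1-s)\|a-b\|^2.\tag{2}$$

The objective $f$ has modulus $\lambda$. The generic method of [6] is as follows.

> **Algorithm 1** (generic iteration [6]). Start at $w_0$. For $t=0,\dots,T-1$:
>
> 1. Build a coreset, with objective $g_t$ and feasible region $\Omega_t$.
> 2. Let $w_{t+1}$ minimize $g_t$ over $\Omega_t$.

As in [6], write $R_t=\|w_t-w_*\|$. The last assertion of the next theorem is their Theorem 1, except that we require $f\le g_t$ only on $\Omega_t$.

**Theorem 1.** *Suppose that $\Omega_t$ is convex and contains $w_*$, and that $g_t$ is strongly convex with modulus $\lambda'_t>0$. Then*

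$$\frac{\lambda+\lambda'_t}{2}\,R_{t+1}^2\le(f-g_t)(w_{t+1})-(f-g_t)(w_*).\tag{3}$$

*In particular, if $f\le g_t\le f+\Delta_t$ on $\Omega_t$, then*

$$R_{t+1}\le\sqrt{\frac{2\Delta_t}{\lambda+\lambda'_t}}.$$

*Proof.* Put $u=w_*$ and $v=w_{t+1}$, and let $K$ and $D$ be the left and right sides of (3). The segment from $u$ to $v$ lies in $\Omega_t$. For $0<s<1$, the minimality of $u$ and $v$, followed by (2), gives

$$\begin{aligned}
f(u)+g_t(v)&\le f\big((1-s)u+sv\big)+g_t\big((1-s)v+su\big)\\
&\le f(u)+g_t(v)+sD-s(1-s)K.
\end{aligned}$$

Thus $(1-s)K\le D$, and letting $s\to0$ proves (3). If $-\Delta_t\le f-g_t\le0$ on $\Omega_t$, then $D\le\Delta_t$. □

Adding a constant to $g_t$ does not change (3). In the next section we therefore have no need to make $g_t$ an upper bound on $f$.

## 4 THE CORESET ALGORITHM

We adopt the setting of [6, Section 4].

1. The loss has the form $\ell(y_iw^\top x_i)$, where $\ell:\mathbb R\to\mathbb R$ is convex and $L$-Lipschitz.
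2. The initial point is $w_0=0$, and $\Omega_t=\bigcap_{j\le t}\mathcal B(w_j,R_j)$, where $\mathcal B(w,R)$ is the closed ball with center $w$ and radius $R$.

Write $R_*=R_0=\|w_*\|$. The set $\Omega_t$ is compact and convex, contains $w_*$, and lies in both $\mathcal B(0,R_*)$ and $\mathcal B(w_t,R_t)$. Let $P'$ consist of the points $y_ix_i$, counted with multiplicity.

**Definition 1.** *(Cover) An $\epsilon$-cover of $E$ is a set $I\subset\mathbb R^d$ together with a map $\pi:E\to I$ such that $\|x-\pi(x)\|\le\epsilon$ for every $x\in E$.*

The coreset summarizes part of the data by an affine function and the rest by a weighted cover.

> **Algorithm 2** (coreset iteration [6]). For $t=0,\dots,T-1$:
>
> 1. A routine LINEARAPPROX selects $G_t\subseteq P'$ and an affine function $w^\top l_t+c_t$ that approximates the total loss on $G_t$.
> 2. Take an $\epsilon_t$-cover $(I_t,\pi_t)$ of $E_t=P'\setminus G_t$, and give each $z\in I_t$ the weight $\beta_t^z=|\pi_t^{-1}(z)|$.
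> 3. Let $w_{t+1}$ minimize over $\Omega_t$ the function
> $$g_t(w)=\frac\lambda2\|w\|^2+\frac1n\Big(\sum_{z\in I_t}\beta_t^z\,\ell(w^\top z)+w^\top l_t\Big)+h_t.$$

Here $h_t$ is a constant whose value will not matter. Denote the error of the affine approximation by

$$\rho_t(w)=\sum_{x\in G_t}\ell(w^\top x)-(w^\top l_t+c_t).$$

**Theorem 2.** *Suppose that $|\rho_t|\le|G_t|\delta$ on $\mathcal B(w_t,R_t)$. Then*

$$R_{t+1}\le\sqrt{\frac{2LR_*|E_t|\epsilon_t+2|G_t|\delta}{\lambda n}}.\tag{4}$$

*If also $\rho_t(w_*)\ge0$, as happens whenever the affine function underestimates the loss, then*

$$R_{t+1}\le\sqrt{\frac{2LR_*|E_t|\epsilon_t+|G_t|\delta}{\lambda n}}.\tag{5}$$

*Proof.* Up to an additive constant, $n(f-g_t)=A+\rho_t$, where

$$A(w)=\sum_{x\in E_t}\big[\ell(w^\top x)-\ell(w^\top\pi_t(x))\big].$$

On $\Omega_t$ we have $\|w\|\le R_*$, so the Lipschitz and Cauchy–Schwarz inequalities give $|A(w)|\le LR_*|E_t|\epsilon_t$. Since $g_t$ has modulus $\lambda$, inequality (3) yields

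$$\lambda nR_{t+1}^2\le2LR_*|E_t|\epsilon_t+\rho_t(w_{t+1})-\rho_t(w_*).$$

The final difference is at most $2|G_t|\delta$, and at most $|G_t|\delta$ if $\rho_t(w_*)\ge0$. □

Theorem 2 of [6] asserts (5) without the sign condition. Its proof applies Theorem 1 with $\lambda'_t=\lambda$ and $\Delta_t=(4LR_*|E_t|\epsilon_t+2|G_t|\delta)/n$, which gives $\sqrt2$ times the right side of (5). Thus (4) already improves on what that argument establishes.

The exact radii are not essential. If the algorithm uses balls of radii $\bar R_j\ge\|w_j-w_*\|$, the same proof applies with $\bar R_0$ in place of $R_*$.

We now check that both routines of [6] satisfy the sign condition, so that the printed bound (5) holds for them.

**LINEARAPPROX for logistic regression:** For $\ell(m)=\log(1+e^{-m})$, the routine places $x$ in $G_t$ when

$$\frac{R_t^2\|x\|^2}{2\big(1+\exp(w_t^\top x-R_t\|x\|)\big)}\le\delta,$$

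and replaces its loss by the tangent at $w_t$. On $\mathcal B(w_t,R_t)$, the margin $w^\top x$ is within $R_t\|x\|$ of $w_t^\top x$. Since $0\le\ell''(m)\le1/(1+e^m)$, Taylor's theorem puts the error of each such point in $[0,\delta]$. Hence $0\le\rho_t\le|G_t|\delta$ on the ball. More generally, tangents satisfy the sign condition for every convex loss.

**LINEARAPPROX for SVM:** For $\ell(m)=\max(0,1-m)$, the routine places $x$ in $G_t$ when $R_t\|x\|\le|1-w_t^\top x|$. The quantity $1-w^\top x$ then does not change sign on $\mathcal B(w_t,R_t)$, so the loss of $x$ is affine there. The routine sums these affine functions. Hence $\rho_t=0$ on the ball, and (5) holds with $\delta=0$.

## 5 EXAMPLES

A single data point shows that neither constant in (4) can be lowered. Take $d=n=T=\lambda=1$, $P'=\{1\}$, and the hinge loss, so that $L=1$ and

$$f(w)=\tfrac12w^2+\max(0,1-w).$$

Then $w_*=1$, $R_*=1$ and $\Omega_0=[-1,1]$. On this interval the loss equals $1-w$.

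**The affine term:** Let $G_0=\{1\}$, $E_0=\emptyset$ and $l_0=c_0=1$. Then $\rho_0(w)=-2w$ on $\Omega_0$, so the hypotheses of [6, Theorem 2] hold with $\delta=2$. Up to a constant, $g_0(w)=\frac12w^2+w$. Therefore $w_1=-1$ and $R_1=2$, which is equality in (4). The right side of (5) is only $\sqrt2$, so the theorem as printed in [6] is false.

**The cover term:** Let instead $G_0=\emptyset$, $l_0=c_0=0$ and $E_0=\{1\}$, with cover $I_0=\{-1\}$ and $\epsilon_0=2$. On $\Omega_0$ we again have $g_0(w)=\frac12w^2+w$ up to a constant. Thus $R_1=2$, which is equality in both (4) and (5).

## 6 CONCLUSION

The general convergence theorem of [6] follows from one comparison of function values along the segment joining the two minimizers. The analysis of the coreset algorithm then needs only the approximation error at the two ends of that segment. This gives the printed bound for logistic regression and support vector machines, and a corrected bound with optimal constants for arbitrary linearization routines.
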